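# Learning Long-Horizon Bandit Policies from Short Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactive services learn about their users from short sessions, but would like to act well in long ones. We study this problem in episodic latent bandits, where (i) each user belongs to one of $M$ hidden contexts, (ii) the contexts and their frequencies are unknown and need not be separated, and (iii) training episodes have $h$ steps, whereas the learnt policy must be $\varepsilon$-optimal among all history-dependent policies over $H\ge h$ steps. Without separation, existing guarantees require $h=H$ or $h\ge 2M-1$, and are exponential in $\min(M,H)$. We propose LSE (Learning from Short Episodes). When outcome probabilities are bounded away from zero, LSE succeeds as soon as $h\ge C\sqrt{H\log(MH/\varepsilon)}$, and uses $A^3(MH/\varepsilon)^{O(H/h)}$ episodes, where $A$ is the number of arms. We prove that both the threshold and the exponent are order-optimal for a wide range of $M$. For arbitrary outcome probabilities, we show that polynomially many episodes still suffice whenever $H/h$ is bounded and $h$ is at least logarithmic. The main tool is an extrapolation inequality for adaptive experiments that involves neither the number of arms nor the number of outcomes.

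## 1 Introduction

A recommender system that meets a new user must find out what she likes while it serves her. The best way to do so depends on the population of users, which has to be learnt from earlier sessions. These sessions are often much shorter than those the system cares about: it may see many trial visits and wish to plan for a subscription. Long sessions call for different behavior, because they can exploit distinctions between users that no short session reveals. Can many short sessions replace long ones, and at what price?

We consider this question in the episodic latent bandit model of Kwon et al. [1]. In each episode, one of $M$ bandit problems, called the *context*, is drawn from an unknown prior and is never revealed. The learner runs $N$ training episodes of $h$ steps each. It must then return a policy that is nearly optimal for episodes of $H\ge h$ steps. The analysis in [1] covers two cases. If $h=H$, one can match all moments that affect the value of a policy. If $h\ge 2M-1$, one can recover the prior, at a cost exponential in $M$. It leaves open the range $h<\min(H,2M-1)$, in which the training data determine neither the prior nor the exact values of long policies.

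There are three difficulties. (i) Contexts may be arbitrarily close, so episodes cannot be clustered. (ii) The prior lives in a space of high dimension, where coordinate-wise polynomial approximation is too expensive. (iii) A long policy is adaptive, so the arms that it pulls depend on histories longer than any seen in training.

We overcome them by comparing a long episode with a *hybrid* one, in which only a small fraction of the pulls are real and the others are simulated. Hybrids can be run within short episodes. Their likelihood ratios extend to polynomials in a complex variable, and a martingale argument bounds a fractional moment of these polynomials, uniformly over policies and horizons. Agreement of two priors on short episodes then propagates to long ones.

**Paper organization and contributions.** Section 2 presents the model and proves the extrapolation inequality, our main technical result. Section 3 describes LSE and bounds its sample complexity. Section 4 proves lower bounds. For binary outcomes with probabilities in $[1/4,3/4]$, and for $\sqrt{H\log(H/\varepsilon)}\le M\le (H/\varepsilon)^{O(1)}$, these results show that:

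- the shortest usable training length is $\Theta(\sqrt{H\log(H/\varepsilon)})$;
- above this length, the number of episodes needed is $(H/\varepsilon)^{\Theta(H/h)}$, up to a polynomial factor in $A$.

Our results concern sample complexity. We do not claim that LSE runs in polynomial time.

### 1.1 Related Work

We review three lines of work and then state what is new.

**Latent Bandits and Latent MDPs.** The closest work is [1], which learns a near-optimal policy for $h=H$ from $\mathrm{poly}(A)+\mathrm{poly}(M,H)^{\min(M,H)}$ episodes. General latent MDPs require a number of episodes exponential in $M$ [2]. Upper bounds are known for constant $M$ [3] and under separation [4]. These guarantees evaluate the policy at the training horizon. The estimation step of LSE borrows the use of second moments to select core experiments from [1], and exploration around an online estimate from [5]. Spanning sets of histories appear in [6, 7] for learning sequence models from conditional queries, which are not available here.

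**Mixtures from Grouped Samples.** Groups of $2M-1$ observations identify a mixture with $M$ components, and smaller groups do not [8, 9]. For a single Bernoulli arm, [10, 11] estimate the prior in Wasserstein distance from $h$ pulls per episode. The optimal error is of order $\max\{1/h,1/\sqrt{h\log N}\}$ in the regimes they cover. The multivariate extension in [10] has bounds that grow with the dimension. Our lower bounds use the moment-matching method common in this literature.

**Extrapolation.** Complex-analytic propagation of smallness is the key to lossy population recovery [12, 13], and we take this idea from there. Related trade-offs for bounded indistinguishability appear in [14]. For deterministic inputs, the scale $\sqrt{H\log M}$ also arises in the quantum simulation of decision trees [15]. We do not use the results of [14, 15].

**Novelty.** We are not aware of an earlier guarantee, without separation and for general $A$, when $h<\min(H,2M-1)$. The new ingredients are the hybrid family and its fractional-moment bound, together with a quadratic correction of this family that yields the optimal exponent.

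## 2 Preliminaries

### 2.1 Model

There are $A$ arms and $Z\ge2$ outcomes. A *context* $x$ assigns to each arm $a$ a distribution $x_a$ over outcomes. A *prior* is a finitely supported distribution over contexts, and $\Theta_M$ is the set of priors with at most $M$ atoms. For $0<p\le 1/Z$, the subset $\Theta_{M,p}$ consists of those whose atoms satisfy $x_a(z)\ge p$ for all $a,z$. We treat two cases together:

- the **regular case**, where $\Theta=\Theta_{M,p}$ and $\beta=1$;
- the **general case**, where $\Theta=\Theta_M$ and $\beta>2$ is any fixed number.

Constants $c,C>0$ depend only on $p$ in the first case and only on $\beta$ in the second.

In an episode, a context $x$ is drawn from an unknown $\theta^\star\in\Theta$ and stays hidden. Given $x$, each pull of arm $a$ produces an independent outcome $z\sim x_a$ and a reward $r(a,z)\in[0,1]$, where $r$ is known. A policy chooses each arm from the earlier outcomes of the episode. Let $P^\pi_\theta$ be the law of the outcomes under policy $\pi$ and prior $\theta$. For an $H$-step policy, let $V_\theta(\pi)$ be its expected total reward.

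The learner runs $N$ episodes of length $h$, where $2\le h\le H$, and chooses its policies adaptively. It *succeeds* if, for every $\theta^\star\in\Theta$, with probability at least $0.9$ it returns an $H$-step policy $\hat\pi$ with $V_{\theta^\star}(\hat\pi)\ge\max_\pi V_{\theta^\star}(\pi)-\varepsilon$. Throughout, $0<\varepsilon\le1$.

We compare priors through
$$D_k(\theta,\theta')=\max_{\pi\text{ with }k\text{ steps}}\|P_\theta^\pi-P_{\theta'}^\pi\|_1 .$$
By convexity, deterministic policies attain the maximum. For the same reason, $D_k$ bounds the $\ell_1$ distance between the output laws of any randomized procedure that makes at most $k$ pulls. Since total rewards lie in $[0,H]$, a policy that is optimal for $\theta'$ loses at most $H D_H(\theta,\theta')$ under $\theta$.

### 2.2 Extrapolating from Short Episodes

**Theorem 2.1.** *For all $\theta,\theta'\in\Theta$ and $1\le k\le H$,*
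$$D_H(\theta,\theta')\le 12M^2\Big(D_k(\theta,\theta')+4e^{-k/12}\Big)^{c(k/H)^\beta}.$$

We use standard properties of harmonic measure [16]: monotonicity in the domain, Harnack's inequality, and the following two facts.

- *Two-constants theorem.* Let $v$ be subharmonic near the closure of a bounded domain. If $v\le0$ on the boundary and $v\le -t$ on a boundary set $E$, then $v(\zeta)\le -t\,\omega(\zeta,E)$ inside, where $\omega$ is harmonic measure.
- *Slit disc.* Remove from a disc of radius $R$ a radial slit of length $s<R$ that starts on the boundary. Seen from the centre, the slit has harmonic measure $\frac2\pi\arcsin\frac{s}{2R-s}\ge\frac{s}{\pi R}$.

In the regular case put $b=p^2$ and $\mathcal I=[-1,1/p]$. In the general case put $b=0$ and $\mathcal I=[-1,\infty)$. Define
$$\psi(\zeta,\xi)=1+\zeta\xi-b\,\zeta(1-\zeta)\xi^2,\qquad \zeta\in\mathbb C,\ \xi\in\mathcal I .$$

**Lemma 2.2.** *There are constants $\alpha\in(0,1/2]$ and $s_0,c_0>0$, and a bounded domain $\Omega\supset(0,1]$ in the right half-plane, such that:*

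*(i) $|\psi(\zeta,\xi)|^\alpha\le1+\alpha\,\mathrm{Re}(\zeta)\,\xi$ for all $\zeta\in\Omega$ and $\xi\in\mathcal I$;*

*(ii) for $0<s\le s_0$, the harmonic measure of $[0,s]$ in $\Omega\setminus[0,s]$, seen from $1$, is at least $c_0s^\beta$.*

**Proof.** Write $\zeta=u+iy$.

*Part (i), regular case.* Take $\alpha=1/2$ and
$$G(u,y,\xi)=\xi^{-2}\big[(1+u\xi/2)^4-|\psi(\zeta,\xi)|^2\big].$$
The bracket has no constant or linear term in $\xi$, so $G$ is a polynomial. It is even in $y$. Factoring a difference of squares gives
$$G(u,0,\xi)=u\,\big[u/4+b(1-u)\big]\,\big[(1+u\xi/2)^2+\psi(u,\xi)\big].$$
For $u\in[0,1]$ and $\xi\in\mathcal I$ we have $\psi(u,\xi)=u(1+\xi)+(1-u)(1-bu\xi^2)\ge0$. The two brackets are therefore at least $b$ and $1/4$, respectively.

By compactness, there are $u_1\in(1,2)$ and $K_0>0$ such that $G\ge bu/8-K_0y^2$ for $0\le u\le u_1$, $|y|\le1$ and $\xi\in\mathcal I$. Put $R=\min\{1/4,b/(16K_0)\}$ and
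$$\Omega=\{0<u<u_1,\ y^2<2Ru\}.$$
On $\Omega$ we have $G\ge0$ and $1+u\xi/2>0$, which proves (i). Note that $\Omega$ contains the disc $|\zeta-R|<R$.

*Part (i), general case.* As $\beta>2$, there is an integer $n\ge2$ with $1-1/n>\tan^2(\pi/(2\beta))$. Take $\alpha=1/n$ and
$$q(t)=t^{-2}\big[(1+t/n)^{2n}-(1+t)^2\big].$$
This polynomial has nonnegative coefficients, and $q(0)=1-1/n$. By Bernoulli's inequality it is positive on $[-1,0]$, hence on $[-u_1,0]$ for some $u_1\in(1,2)$. Put
$$\Omega=\Big\{0<u<u_1,\ y^2<u^2\min_{[-u,0]}q\Big\}.$$
For $\zeta\in\Omega$ and $\xi\ge-1$,
$$|1+\zeta\xi|^2\le(1+u\xi)^2+u^2\xi^2q(u\xi)=(1+u\xi/n)^{2n}.$$
Since $1+u\xi/n>0$, this proves (i). By the choice of $n$, the domain $\Omega$ contains all points of the sector $|\arg\zeta|<\pi/(2\beta)$ that are close enough to $0$.

*Part (ii).* In both cases $\Omega$ contains $\{w^{1/\beta}:|w-R|<R\}$ for some constant $R<1/2$. Put $\zeta_1=R^{1/\beta}$ and $s_0=\zeta_1/2$. Conformal invariance, monotonicity and the slit-disc formula show that $[0,s]$ has harmonic measure at least $s^\beta/(\pi R)$ seen from $\zeta_1$. For $s\le s_0$, this harmonic measure is a positive harmonic function on the fixed domain $\Omega\setminus[0,s_0]$, which contains $[\zeta_1,1]$. Harnack's inequality gives (ii). ∎

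The next lemma passes from independent arguments of a bilinear form to dependent ones. Its proof uses barycentric spanners [17].

**Lemma 2.3.** *Let $B$ be a bilinear form on $\mathbb R^{2M}$. Let $(U,W)$ be a random pair of vectors, and $(U',W')$ an independent copy. If $\mathbb E|B(U,W')|\le\Delta$ with $0<\Delta\le1$, and $\mathbb E B(U,W)^2\le4$, then*
$$\mathbb E|B(U,W)|\le5\sqrt M\,\Delta^{1/5}.$$

**Proof.** Let $n=\lfloor\Delta^{-2/5}\rfloor$. Draw copies $U_1,\dots,U_n$ of $U$ and $W_1,\dots,W_n$ of $W$, independent of each other and of $(U,W)$.

Among any $n+1$ vectors, choose a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. By exchangeability, $U$ is therefore a combination of $U_1,\dots,U_n$ with coefficients in $[-1,1]$, except with probability at most $2M/(n+1)$. The same holds for $W$.

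When both representations exist, $|B(U,W)|\le\sum_{i,l}|B(U_i,W_l)|$. Applying Cauchy–Schwarz on the exceptional event, we get
$$\mathbb E|B(U,W)|\le n^2\Delta+2\sqrt{4M/(n+1)}\le(1+4\sqrt M)\Delta^{1/5}.\qquad∎$$

**Proof of Theorem 2.1.** Put $\Delta=D_k(\theta,\theta')+4e^{-k/12}$. We may assume $\Delta\le1$, since $D_H\le2$. Write $\theta-\theta'=\sum_{m=1}^{2M}\sigma_m\delta_{x^m}$, where $|\sigma_m|\le1$ and $\sum_m|\sigma_m|\le2$. Fix a deterministic $H$-step policy $\pi$. Let $P_m$ be the law of its outcome sequence $\tau=(z_1,\dots,z_H)$ in context $x^m$, and let $a_t$ be the arm it pulls at step $t$.

Fix a *reference* index $j$, and let $\mathbb E_j$ denote expectation over $\tau\sim P_j$. Define
$$X_t^m=\frac{x^m_{a_t}(z_t)}{x^j_{a_t}(z_t)}-1\in\mathcal I,\qquad \Psi_m(\zeta)=\prod_{t=1}^H\psi(\zeta,X^m_t),$$
$$S(\zeta)=\sum_m\sigma_m\Psi_m(\zeta),\qquad \Phi_j(\zeta)=\mathbb E_j|S(\zeta)|^\alpha .$$
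Under $P_j$, the conditional mean of $X_t^m$ given the past is at most $0$. It equals $0$ in the regular case.

*Step 1: the point $\zeta=1$ controls long episodes.* We have $\Psi_m(1)=P_m(\tau)/P_j(\tau)$. If $j$ maximizes $P_j(\tau)$, then $|S(1)|\le2$, so $|S(1)|\le2|S(1)|^\alpha$. Assigning each $\tau$ to a maximizing index gives
$$\|P^\pi_\theta-P^\pi_{\theta'}\|_1\le2\sum_j\Phi_j(1)\le4M\max_j\Phi_j(1).\tag{1}$$

*Step 2: $\Phi_j$ is bounded on $\Omega$.* For $\zeta\in\Omega$, Lemma 2.2(i) shows that each factor $|\psi(\zeta,X^m_t)|^\alpha$ has conditional mean at most $1$. Hence $\mathbb E_j|\Psi_m(\zeta)|^\alpha\le1$. By subadditivity of $t\mapsto t^\alpha$ and continuity,
$$\Phi_j(\zeta)\le\sum_m|\sigma_m|^\alpha\le2M\qquad(\zeta\in\overline\Omega).\tag{2}$$

*Step 3: $\Phi_j$ is small near $0$.* We claim that, for a constant $c_1\in(0,s_0]$,
$$\Phi_j(\zeta)\le3M\Delta^{\alpha/5}\qquad(0\le\zeta\le c_1k/H).\tag{3}$$

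Define the *hybrid of density $\varrho$ and gain $\kappa$* as follows. Put each step in a set $I$ independently with probability $\varrho$, and run $\pi$ on artificial outcomes:

- at a step $t\notin I$, draw the outcome from $x^j_{a_t}$ without pulling any arm;
- at a step $t\in I$, pull $a_t$, observe $z$, and draw the outcome from $(1-\kappa)x^j_{a_t}+\kappa\delta_z$.

The last expression is a probability distribution for $\kappa\in[0,1]$. In the regular case it is also one for $\kappa\in[-p,0]$. The hybrid makes $|I|$ pulls. In context $x^m$, given $I$, it produces any $\tau$ with $P_j(\tau)>0$ with probability
$$P_j(\tau)\prod_{t\in I}(1+\kappa X^m_t).\tag{4}$$

In the general case, take gain $1$ and density $\zeta\le k/(2H)$. The average of (4) over $I$ is $P_j(\tau)\Psi_m(\zeta)$. Chernoff's bound gives $\mathbb P(|I|>k)\le e^{-k/6}$. Conditioning on $I$ therefore yields $\mathbb E_j|S(\zeta)|\le D_k+2e^{-k/6}\le\Delta$, and (3) follows from Jensen's inequality.

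In the regular case, let $0\le\zeta\le bk/(16H)$ and $b'=b(1-\zeta)\in[b/2,b]$. There are real numbers $\kappa_1,\kappa_2$ such that, for all $\xi$,
$$(1+\kappa_1\xi)(1+\kappa_2\xi)=1+\tfrac b4(\xi-b'\xi^2).$$
They satisfy $|\kappa_i|\le b/4+b/2\le p$, so both are admissible gains. Let $I$ have density $\varrho=4\zeta/b\le k/(4H)$, and let $\tau\sim P_j$ be independent of $I$. Put
$$U_m=\prod_{t\in I}(1+\kappa_1X_t^m),\qquad W_m=\prod_{t\in I}(1+\kappa_2X_t^m),\qquad B(U,W)=\sum_m\sigma_mU_mW_m .$$

Run the hybrids with gains $\kappa_1$ and $\kappa_2$ one after the other in the same episode, with independent randomization. By (4), the $\ell_1$ distance between the laws of their records $(I,\tau,I',\tau')$ under $\theta$ and $\theta'$ equals $\mathbb E|B(U,W')|$. Each hybrid makes more than $k/2$ pulls with probability at most $e^{-k/12}$. Hence $\mathbb E|B(U,W')|\le\Delta$.

Next let $X=X_t^m$, and condition on the past. As $X$ has mean zero and $|X-b'X^2|\le2|X|$,
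$$\mathbb E\big(1+\tfrac b4(X-b'X^2)\big)^2\le1-\tfrac{bb'}2\,\mathbb EX^2+\tfrac{b^2}4\,\mathbb EX^2\le1 .$$
Thus $\mathbb E(U_mW_m)^2\le1$, and Minkowski's inequality gives $\mathbb EB(U,W)^2\le4$.

Finally, averaging over $I$ gives $\mathbb E[U_mW_m\mid\tau]=\Psi_m(\zeta)$. Lemma 2.3 now yields
$$\mathbb E_j|S(\zeta)|\le\mathbb E|B(U,W)|\le5\sqrt M\Delta^{1/5}.$$
Since $\alpha=1/2$, Jensen's inequality gives (3).

*Step 4: propagation.* The function $\Phi_j$ is a finite positive combination of $\alpha$-th powers of moduli of polynomials. Its logarithm is therefore subharmonic, or identically $-\infty$. Apply the two-constants theorem to $\log(\Phi_j/(3M))$ on $\Omega\setminus[0,c_1k/H]$. By (2), (3) and Lemma 2.2(ii),
$$\Phi_j(1)\le3M\Delta^{(\alpha/5)\,c_0(c_1k/H)^\beta}.$$
Substituting in (1) and maximizing over $\pi$ completes the proof. ∎

The quadratic term in $\psi$ accounts for the difference between the two cases.Ath the origin, it widens $\Omega$ from a sector to a region containing a tangent disc, so that the harmonic measure of the slit becomes linear in its length.

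## 3 The LSE Algorithm and its Sample Complexity

By Theorem 2.1, it is enough to find a prior in $\Theta$ that is close to $\theta^\star$ in $D_k$, where $k=\lfloor h/2\rfloor$. There are far too many $k$-step policies to try them all. We first explain how LSE selects a few, then give its implementation and its guarantee.

### 3.1 LSE Paired Exploration

A *test* of length $l$ is a deterministic $l$-step policy together with a $[-1,1]$-valued function of its outcomes. We identify a test with its mean, viewed as a function of the context. The set $\mathcal G_0$ of tests of length $0$ consists of the constants in $[-1,1]$, and
$$\mathcal G_l=\Big\{x\mapsto\sum_zx_a(z)g_z(x)\ :\ a\text{ an arm},\ g_z\in\mathcal G_{l-1}\Big\}.\tag{5}$$
Thus $D_l(\theta,\theta')=\sup_{g\in\mathcal G_l}|\int g\,d(\theta-\theta')|$.

Running two tests $g,g'$ in the same episode measures $\int gg'\,d\theta^\star$. Pairs of tests therefore measure the squared $L^2(\theta^\star)$ norm of a linear combination of tests, and reveal whether that combination nearly vanishes.

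LSE maintains an estimate of the prior. For each length, it builds a short list of tests that nearly spans all tests under this estimate. It explores only pairs formed from these lists and their one-step extensions. These pairs certify the relations between consecutive lists, and the errors in the relations accumulate additively along (5).

### 3.2 Detailed Implementation

With $c$ from Theorem 2.1, set
$$\delta=\frac12\Big(\frac{\varepsilon}{12M^2H}\Big)^{(H/k)^\beta/c},\qquad\lambda=\frac{\delta^2}{100k^2Z^2M}.$$
Let $d=O(M\log(M/\lambda))$ be the least positive integer with $(3/2)^d\ge(1+d/\lambda)^M$. Put $\eta=\lambda/(8d)$ and $Q=4kAZ^2d^2$. Let $N$ be the least positive integer such that, with $J=N(M+2kZ)$,
$$N\ge20\,Q\,\eta^{-2}\big[1+(M+MAZ)\log(J+1)\big].\tag{6}$$

**Updating the estimate.** Let $\Theta_0\subset\Theta_M$ be the finite set of priors whose weight vector and outcome distributions are each proportional to a nonzero vector with entries in $\{0,\dots,J\}$. LSE starts from the uniform distribution on $\Theta_0$ and updates it by Bayes' rule. Its estimate $\bar\theta$ is the posterior mean. This is a prior, possibly with many more than $M$ atoms.

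**Building the lists.** Write $\|\cdot\|_\theta$ for the $L^2(\theta)$ norm. For a list $S=(s_1,\dots,s_n)$, define the leverage
$$\mathrm{lev}_\theta(g\mid S)=\min_{v\in\mathbb R^n}\Big\{\|v\|_2^2+\lambda^{-1}\big\|g-\textstyle\sum_iv_is_i\big\|^2_\theta\Big\}.$$
Let $S_0=(1)$. For $1\le l\le k$, start with $S_l$ empty. While $|S_l|<d$ and some $g\in\mathcal G_l$ has $\mathrm{lev}_{\bar\theta}(g\mid S_l)>1$, append such a $g$.

**Exploration.** For each $1\le l\le k$ and each arm $a$, let
$$T_{l,a}=S_l\cup\{x\mapsto x_a(z)s(x):\ z\text{ an outcome},\ s\in S_{l-1}\}\subset\mathcal G_l .$$
For every pair of tests in a common $T_{l,a}$, equal tests included, the *design* $\mathcal E(\bar\theta)$ contains the policy that runs them consecutively. It has at most $Q$ policies, each with at most $2k\le h$ steps. Unused steps of an episode are ignored.

> **Algorithm 1: LSE (Learning from Short Episodes)**
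>
> 1. For $n=1,\dots,N$: compute the posterior mean $\bar\theta_n$, play a uniformly random policy from $\mathcal E(\bar\theta_n)$, and update the posterior.
> 2. Draw $n$ uniformly from $\{1,\dots,N\}$, and set $\bar\theta=\bar\theta_n$.
> 3. Choose $\hat\theta\in\arg\min_{\theta\in\Theta}D_k(\theta,\bar\theta)$.
> 4. Return an optimal $H$-step policy for $\hat\theta$.

### 3.3 Sample Complexity under LSE

**Theorem 3.1.** *Suppose that $h^{\beta+1}\ge CH^\beta\log(MH/\varepsilon)$. Then LSE succeeds, and*
$$N\le A^3Z^8\,(MH/\varepsilon)^{C(H/h)^\beta}.$$

In the regular case $Z\le1/p$ is a constant, so $h\ge C\sqrt{H\log(MH/\varepsilon)}$ and $N\le A^3(MH/\varepsilon)^{CH/h}$ suffice. In both cases, $N$ is polynomial in all parameters when $H/h$ is bounded.

*Sketch of proof.* The chain rule for relative entropy shows that $\bar\theta$ and $\theta^\star$ nearly agree on the design of $\bar\theta$. Since $L^2(\theta^\star)$ has dimension at most $M$, no list reaches size $d$. The lists thus nearly span all tests under $\bar\theta$. Paired exploration transfers this property to $\theta^\star$, which gives $D_k(\hat\theta,\theta^\star)\le\delta$. Theorem 2.1 then yields $D_H(\hat\theta,\theta^\star)\le\varepsilon/H$. The full proof is in Appendix A.

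## 4 Sample Complexity Lower Bound

In this section $Z=2$ and $\Theta=\Theta_{M,1/4}$. The bounds therefore also apply to $\Theta_M$. They hold for the reward function specified in the proof.

**Theorem 4.1.** *Let $A\ge3$ and $\Lambda=\log(H/\varepsilon)$, with $17\le\Lambda\le H$.*

*(i) If $h+1\le\min\{M-1,\sqrt{H\Lambda}/40\}$, no learner succeeds, however large $N$ is.*

*(ii) If $d=\lfloor\min\{M-1,H\Lambda/(13000h)\}\rfloor\ge1$, every successful learner has $N\ge2^{d-1}$.*

For $\sqrt{H\Lambda}\le M\le(H/\varepsilon)^{O(1)}$, this matches the threshold and the exponent of Theorem 3.1 in the regular case. The next result shows that a dependence on $\log M$ is necessary when $M$ is larger.

**Proposition 4.2.** *Let $K,d\ge1$ be integers with $(d+1)^K\le M$, $A\ge K+2$ and $128d^2K\log(8K)\le H$. Let $\varepsilon<\sqrt H/256$. If $h<dK$, no learner succeeds. If $1024\,hd\log(8K)\le H$, every successful learner has $N\ge2^{dK-1}$.*

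For example, take $K=\lfloor\log M/\log H\rfloor$ and the largest admissible $d$. Whenever the hypotheses can be met, the training length must be $\Omega(\sqrt{HK/\log(8K)})$.

### 4.1 Proof of Theorem 4.1 and Proposition 4.2

**The pair of priors.** Outcomes are $\pm1$. There are $K$ *probe* arms, with reward $1/2$, and two *guess* arms $a=\pm1$, with reward $(1+z)/2$. Any further arm copies a probe arm. In context $(\mathbf y,v)$, with $\mathbf y\in[0,1/2]^K$ and $v=\pm1$, the probe arms have mean outcomes $\mathbf y$. Guess arm $a$ has mean outcome $\gamma av$, where $\gamma\le1/2$ is chosen below.

Fix nodes $0\le y_0<\dots<y_d\le L\le1/2$. The divided difference at these nodes is
$$F\mapsto\sum_jc_jF(y_j),\qquad c_j=\prod_{l\ne j}(y_j-y_l)^{-1}.$$
The $c_j$ alternate in sign. The divided difference annihilates polynomials of degree below $d$ and maps $y^d$ to $1$, so $\sum_j|c_j|\ge L^{-d}$.

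Draw $j_1,\dots,j_K$ independently with probabilities proportional to $|c_j|$. Put $\mathbf y=(y_{j_1},\dots,y_{j_K})$ and $s=(-1)^{j_1+\dots+j_K}$. Let $\theta_\pm$ be the law of $(\mathbf y,\pm s)$. Each of these priors has $(d+1)^K$ atoms.

**Short episodes cannot distinguish them.** We claim that
$$D_h(\theta_+,\theta_-)=0\ \text{ if }h<dK,\qquad D_h(\theta_+,\theta_-)\le2^{1-dK}\ \text{ if }hL^2\le dK/32.\tag{7}$$

For $g\in\mathcal G_h$, the function $F(\mathbf y)=g(\mathbf y,1)-g(\mathbf y,-1)$ is a polynomial of total degree at most $h$. Moreover, $|\int g\,d(\theta_+-\theta_-)|$ is at most $L^{dK}$ times the modulus of the divided difference of $F$ taken in all $K$ variables. If $h<dK$, every monomial has degree below $d$ in some variable. This proves the first statement.

For complex $y$ we have $(|1+y|+|1-y|)/2\le\sqrt{1+|y|^2}$. By (5), $|F|\le2e^{12.5hL^2}$ when all coordinates have modulus $5L$. In each variable, the divided difference is the contour integral $\frac1{2\pi i}\oint F(y)\prod_j(y-y_j)^{-1}dy$ over this circle. Hence
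$$D_h(\theta_+,\theta_-)\le2\,(5/4)^K4^{-dK}e^{12.5hL^2}.$$
The second statement follows, because $\frac5{16}e^{12.5/32}<\frac12$.

**No long policy suits both.** Suppose that some statistic $Y\in[-1,1]$ of at most $H/2$ probe pulls has $\mathbb E[sY]\ge\chi>0$. Choose $\gamma=\chi/(8\sqrt H)$. Under $\theta_\pm$, one can compute $Y$, draw a guess arm with conditional mean $\pm Y$, and pull it until the end. This earns at least $H/2+\gamma H\chi/4$.

Under $(\theta_++\theta_-)/2$, the sign $v$ is uniform and independent of $\mathbf y$. For fixed $\mathbf y$, each pull has relative entropy at most $4\gamma^2$ between the two values of $v$. By Pinsker's inequality, any policy has $\mathbb E[a_tv]\le\gamma\sqrt{2H}$ at every step, where probe arms count as $a_t=0$. Its value is thus at most
$$H/2+\gamma^2H^{3/2}=H/2+\gamma H\chi/8 .$$
Averaged over the two priors, every policy therefore loses at least $\gamma H\chi/8=\chi^2\sqrt H/64$.

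If $\varepsilon<\chi^2\sqrt H/64$, no policy is $\varepsilon$-optimal for both priors. The two laws of the transcript of a successful learner then have total variation distance at least $0.8$. Coupling the episodes one at a time bounds this distance by $ND_h/2$, so
$$N\,D_h(\theta_+,\theta_-)\ge1.6.\tag{8}$$

**Nodes for Theorem 4.1.** Take $K=1$ and an integer $1\le d\le\min\{M-1,\sqrt{H\Lambda}/40\}$. Put $n=\lfloor H/2\rfloor\ge H/3$, $\varphi=\sqrt{\Lambda/(8n)}<1$, and
$$y_j=\frac{\tan(\pi j/n)}{\tan\varphi},\qquad L=\frac{4d}{n\varphi}.$$
As $d\le n/4$, we have $y_j\le L$. Also $L^2\le384d^2/(H\Lambda)\le1/4$.

Let $Y=\cos(\varphi\sum_{t\le n}z_t)$, computed from $n$ probe pulls. At node $y_j$, its mean is
$$\mathrm{Re}\,(\cos\varphi+iy_j\sin\varphi)^n=(-1)^j\Big(\frac{\cos\varphi}{\cos(\pi j/n)}\Big)^n .$$
Since $\cos\varphi\ge e^{-\varphi^2}$, we may take $\chi=e^{-\Lambda/8}$. The condition $\varepsilon<\chi^2\sqrt H/64$ holds because $\sqrt H/\varepsilon\ge e^{\Lambda/2}$ and $e^{\Lambda/4}>64$.

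For (i), take $d=h+1$. Then (7) contradicts (8). For (ii), if the stated $d$ is at most $\sqrt{H\Lambda}/40$, then $hL^2\le d/32$, and (7)–(8) give the bound. Otherwise $M-1>\sqrt{H\Lambda}/40$ and $h<\sqrt{H\Lambda}/325$, so (i) applies.

**Nodes for Proposition 4.2.** Take $y_j=jt$ with $t^2=32K\log(8K)/H$, and $L=dt\le1/2$. Pull each probe arm $\lfloor H/(2K)\rfloor\ge H/(4K)$ times, and round its empirical mean to the nearest node. By Hoeffding's inequality, each rounding fails with probability at most $1/(4K)$. The resulting estimate $Y$ of $s$ thus allows $\chi=1/2$. Finally, $1024\,hd\log(8K)\le H$ is equivalent to $hL^2\le dK/32$. Both claims follow from (7) and (8). ∎

## 5 Conclusion

We studied how far short episodes can inform long-horizon decisions in latent bandits. When outcome probabilities are bounded away from zero, training episodes of length about $\sqrt H$ already determine a near-optimal $H$-step policy. The number of episodes needed then has an exponent proportional to $H/h$. For arbitrary outcome probabilities, extrapolation by any constant factor remains possible with polynomially many episodes. In that case our bounds do not match: the exponent is at least of order $H/h$, and at most of order $(H/h)^\beta$ for every $\beta>2$. Closing this gap, and making the estimation step computationally efficient, remain open.

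## A Proof of Theorem 3.1

**(i) Agreement on the design.** In the weights and outcome distributions of $\theta^\star$, replace each probability vector $v$ by the normalization of $(\lceil Jv_i\rceil)_i$. This gives a prior $\theta^\circ\in\Theta_0$. Each weight shrinks by a factor of at most $1+M/J$, and each outcome probability by a factor of at most $1+Z/J$.

By the choice of $J$, every transcript of $N$ episodes is at least $1/e$ times as likely under $\theta^\circ$ as under $\theta^\star$. The likelihood ratio between $\theta^\star$ and the Bayes mixture over $\Theta_0$ is thus at most $e|\Theta_0|$.

Let $\pi_n$ be the policy played in episode $n$. By linearity, the predictive law of the mixture in this episode is $P^{\pi_n}_{\bar\theta_n}$. The chain rule gives
$$\sum_{n=1}^N\mathbb E\,\mathrm{KL}\big(P^{\pi_n}_{\theta^\star}\,\|\,P^{\pi_n}_{\bar\theta_n}\big)\le1+\log|\Theta_0|\le1+(M+MAZ)\log(J+1).$$
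By Pinsker's inequality and (6), the estimate selected in line 2 satisfies
$$\mathbb E\sum_{\pi\in\mathcal E(\bar\theta)}\|P^\pi_{\theta^\star}-P^\pi_{\bar\theta}\|_1^2\le\eta^2/10 .$$
With probability at least $0.9$, all these distances are at most $\eta$. We work on this event from now on.

The mean of each test in $T_{l,a}$, and the inner product of any two, then differ by at most $\eta$ under the two priors. If $f$ is a combination of tests in $T_{l,a}$ with coefficient vector $v$, it follows that
$$\big|\,\|f\|^2_{\theta^\star}-\|f\|^2_{\bar\theta}\,\big|\le\eta\|v\|_1^2.\tag{9}$$

**(ii) No list reaches size $d$.** Suppose that $S_l=(s_1,\dots,s_d)$. We first show that $\mathrm{lev}_{\theta^\star}(s_i\mid s_1,\dots,s_{i-1})>1/2$ for every $i$. Otherwise the minimizing coefficients have Euclidean norm at most $1$. By (9), the same coefficients then bound the leverage under $\bar\theta$ by $1/2+4d\eta/\lambda=1$. This contradicts the rule for appending $s_i$.

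Let $\Gamma$ be the Gram matrix of $S_l$ under $\theta^\star$. Taking successive Schur complements gives
$$\det(\mathrm{Id}+\Gamma/\lambda)=\prod_{i=1}^d\big(1+\mathrm{lev}_{\theta^\star}(s_i\mid s_1,\dots,s_{i-1})\big)>(3/2)^d .$$
However, $\Gamma$ has rank at most $M$ and eigenvalues at most $d$. The determinant is therefore at most $(1+d/\lambda)^M$, contrary to the choice of $d$.

Every $g\in\mathcal G_l$ consequently has $\mathrm{lev}_{\bar\theta}(g\mid S_l)\le1$. So there is a combination $\Pi_lg$ of $S_l$, with coefficients of Euclidean norm at most $1$, whose error $e_l(g)=g-\Pi_lg$ satisfies
$$\|e_l(g)\|_{\bar\theta}\le\sqrt\lambda.\tag{10}$$
For $l=0$, we take $\Pi_0g=g$.

**(iii) The lists also span under $\theta^\star$.** Write $g=\sum_zx_a(z)g_z\in\mathcal G_l$ as in (5), and put
$$\rho_g=\sum_zx_a(z)\,\Pi_{l-1}g_z-\Pi_lg .$$
Then
$$e_l(g)=\rho_g+\sum_zx_a(z)\,e_{l-1}(g_z).\tag{11}$$
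By (10) and (11), $\|\rho_g\|_{\bar\theta}\le2Z\sqrt\lambda$. The function $\rho_g$ is a combination of tests in $T_{l,a}$ whose coefficients have $\ell_1$ norm at most $2Z\sqrt d$. Hence (9) gives $\|\rho_g\|_{\theta^\star}\le3Z\sqrt\lambda$.

At an atom $x^m$ of $\theta^\star$ with weight $w_m>0$, this implies $|\rho_g(x^m)|\le3Z\sqrt{\lambda/w_m}$, simultaneously for all $l$ and $g$. The sum in (11) is a convex combination at every context. Induction on $l$ therefore gives
$$|e_k(g)(x^m)|\le3kZ\sqrt{\lambda/w_m}\qquad(g\in\mathcal G_k).$$
Since $\sum_m\sqrt{w_m}\le\sqrt M$, we obtain $\int|e_k(g)|\,d\theta^\star\le3kZ\sqrt{M\lambda}$.

**(iv) Accuracy of the output.** The means of $\Pi_kg$ under $\theta^\star$ and $\bar\theta$ differ by at most $\sqrt d\,\eta\le\sqrt\lambda$. Together with (10) and (iii), this gives
$$D_k(\theta^\star,\bar\theta)\le5kZ\sqrt{M\lambda}=\delta/2 .$$
Since $\theta^\star\in\Theta$, line 3 ensures that $D_k(\hat\theta,\theta^\star)\le\delta$.

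As $k\ge h/3$, the hypothesis $h^{\beta+1}\ge CH^\beta\log(MH/\varepsilon)$ implies $4e^{-k/12}\le\delta$ when $C$ is large enough. Theorem 2.1 then gives
$$D_H(\hat\theta,\theta^\star)\le12M^2(2\delta)^{c(k/H)^\beta}=\varepsilon/H .$$
The returned policy is therefore $\varepsilon$-optimal.

Finally, (6) gives $N=\tilde O(A^2Z^7M^7k^5\delta^{-4})$, where $\tilde O$ hides a fixed power of $\log(AZMk/\delta)$. Substituting the value of $\delta$ proves the stated bound. ∎
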